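\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\title[Red-and-black game]{A short proof that Fechner's inequalities yield a bold-timid equilibrium in the two-person red-and-black game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newcommand{\f}{\varphi}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{abstract}
In the two-person red-and-black game each player tries to win the whole fortune of the other, and the chance of winning a stage depends on both bets. Fechner proved that bold play by the first player and timid play by the second form a Nash equilibrium if the win probability satisfies two functional inequalities and a monotonicity condition. We give a short proof which uses only elementary conditioning, with no excessive functions and no optimality theorem. The monotonicity condition is not used, and only a special case of the second inequality is needed. We also show that the accompanying uniqueness statement fails as formulated. The equilibrium play is unique if that special case holds strictly and no bet against a unit bet has a sure outcome.
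\end{abstract}

\maketitle

\section{Introduction}

Red-and-black is one of the basic problems in the book of L.E. Dubins and L.J. Savage \cite{DS}. Versions for two players were studied by P. Secchi \cite{S} and, with win probabilities depending on the bets, by L. Pontiggia \cite{P} and by M.-R. Chen and S.-R. Hsiau \cite{CH}. W. Fechner \cite{F} allowed the win probability to be a general function of the two bets. He found one functional inequality under which bold play is a best reply to timid play, and another under which timid play is a best reply to bold play. Together they give a Nash equilibrium \cite[Theorems 2 and 3, Corollary 1]{F}. Our aim is a simpler proof of these three statements.

\medskip

The argument of \cite{F} starts with an inductive estimate for products of win probabilities. It then shows that the payoff functions of both players are excessive, and concludes by an optimality theorem of A.P. Maitra and W.D. Sudderth \cite[Theorem 3.3.10]{MS}. We know of no other proof in the literature. The later $N$-person result of W. Fechner and M. S\l{}omian \cite{FS} relies on the same optimality theorem.

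We look instead at the chance of ever getting \emph{one unit ahead} of a timid opponent. Fechner's first inequality is precisely the induction step showing that a single bold bet maximizes this chance. Against a bold opponent, a strategy is just a finite list of bets, and the second inequality allows us to break these bets into units. No outside result is needed in either part.

Some ingredients have clear precedents. Decomposing a passage into one-level passages is a standard device for skip-free processes; see \cite{CP} for such chains and \cite{C} for controlled ones. An expression like the left-hand side of \eqref{A} below occurs in \cite{FS} as the return from one small bet followed by bold play against bold opponents; the link with \cite{F} is noted in Remark 2 there. The breaking of bets is the same iteration as in the proof of \cite[Theorem 3]{F}, applied here directly to the payoff.

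\medskip

Section 2 contains the model and all the proofs about it. In Section 3 we check that our hypotheses follow from those of \cite{F}. Section 4 gives a counterexample to the uniqueness statement \cite[Corollary 2]{F}. Statements and formulas of \cite{F} are numbered as in its arXiv version.

\section{The game}

Fix an integer $M\geq 2$ and put $S=\{0,1,\ldots,M\}$. Player I starts with $x_0\in\{1,\ldots,M-1\}$ units and player II with $M-x_0$. Throughout, $P\colon S\times S\to[0,1]$ is a function with
\begin{equation}\label{P0}
P(a,0)=1,\quad P(0,b)=0,\qquad a,b\geq 1;
\end{equation}
the value $P(0,0)$ plays no role. When player I has $x$ units, $0<x<M$, the players simultaneously bet integers $a\in\{1,\ldots,x\}$ and $b\in\{1,\ldots,M-x\}$, respectively. The fortune of player I then becomes
$$
\begin{cases}
x+b & \text{with probability } P(a,b),\\
x-a & \text{with probability } 1-P(a,b).
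\end{cases}
$$
The game ends when one player has all $M$ units. That player is the winner, and each player's payoff is his probability of winning.

A \emph{strategy} chooses a bet as a function of the whole past. After any finite history, what remains of a strategy is again a strategy, for the game started at the current fortune. The players may also randomize, by drawing their strategies independently before play. The bounds in Theorems \ref{t1} and \ref{t2} are preserved by averaging, so we prove them for nonrandomized strategies.

The \emph{bold} strategy always stakes everything, and the \emph{timid} strategy always stakes one unit. Write
$$
\f(x)=P(x,1),\qquad Q(x)=\f(x)\f(x+1)\cdots\f(M-1).
$$
A bold player I defeats a timid player II exactly when he wins $M-x_0$ stages in a row, and otherwise he is ruined. The bold-timid payoffs are therefore $Q(x_0)$ and $1-Q(x_0)$.

\medskip

Our first statement contains \cite[Theorem 2]{F}.

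\begin{thm}\label{t1}
Assume that
\begin{equation}\label{A}
\f(a)+[1-\f(a)]\f(x-a)\leq\f(x),\qquad 1\leq a\leq x<M.
\end{equation}
If player II is timid, then no strategy of player I wins with probability greater than $Q(x_0)$. Hence bold play is a best reply.
\end{thm}

\begin{proof}
The fortune of player I rises by one unit at a time, so it cannot skip a level on the way up. We show by induction on $x\in\{0,\ldots,M-1\}$ that
\begin{equation}\label{step}
\text{from $x$, every strategy reaches $x+1$ with probability at most $\f(x)$.}
\end{equation}
At $x=0$ the game is over, so this holds. Let $x\geq1$ and let $a$ be the first bet. With probability $\f(a)$ it wins and $x+1$ is reached. Otherwise the fortune drops to $x-a<x$. To get to $x+1$, the player must then first reach $x-a+1$, which by induction has conditional probability at most $\f(x-a)$. His total chance is thus at most the left-hand side of \eqref{A}, and \eqref{step} follows.

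Now start from $x_0$ and let $p_x$ be the probability of ever visiting $x$. For $x_0\leq x<M$, applying \eqref{step} at the first visit to $x$ gives $p_{x+1}\leq\f(x)p_x$. As $p_{x_0}=1$, we get $p_M\leq Q(x_0)$.
\end{proof}

The second statement contains \cite[Theorem 3]{F}.

\begin{thm}\label{t2}
Assume that
\begin{equation}\label{B}
P(x,1)P(x+1,b-1)\leq P(x,b),\qquad x\geq1,\ b\geq2,\ x+b\leq M.
\end{equation}
If player I is bold, then he wins with probability at least $Q(x_0)$ against every strategy of player II. Hence timid play is a best reply.
\end{thm}

\begin{proof}
A bold player is ruined by his first loss. So all that matters in the strategy of player II is the list $b_1,\ldots,b_k$ of bets he makes while player I keeps winning. These add up to $M-x_0$, and player I wins the game with probability
\begin{equation}\label{prod}
P(x_0,b_1)\,P(x_0+b_1,b_2)\cdots P(M-b_k,b_k).
\end{equation}
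Replace an entry $b\geq2$ of the list by the two entries $1,\,b-1$. This turns one factor $P(x,b)$ into $P(x,1)P(x+1,b-1)$ and leaves the others unchanged, so by \eqref{B} the product does not increase. After finitely many replacements all entries equal $1$, and the product is $Q(x_0)$.
\end{proof}

The two theorems say that neither player gains by deviating. This completes the proof of the main result, which contains \cite[Corollary 1]{F}.

\begin{cor}\label{c1}
If \eqref{A} and \eqref{B} hold, then for every initial fortune the bold strategy of player I and the timid strategy of player II form a Nash equilibrium.
\end{cor}

Uniqueness is a separate matter. The conditions of \cite[Corollary 2]{F} do not guarantee it (see Example \ref{e1}). The cases of equality in the two proofs above give the following substitute.

\begin{cor}\label{c2}
Assume that \eqref{A} holds, that all the inequalities \eqref{B} hold strictly, and that $0<\f(x)<1$ for $0<x<M$. Then in every Nash equilibrium, almost surely, all bets made by player I are bold and all bets made by player II are timid.
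\end{cor}

\begin{proof}
Let $(\sigma,\tau)$ be an equilibrium with payoffs $u$ and $v$. Let $s$ be the probability that $\sigma$ defeats timid play, and $t$ the probability that bold play defeats $\tau$. Against timid play the game ends almost surely, because player I loses each stage with probability bounded away from zero and $M-1$ consecutive losses ruin him. So a switch to timid play would pay player II exactly $1-s$. The equilibrium property and the two theorems give
$$
Q(x_0)\leq t\leq u\leq 1-v\leq s\leq Q(x_0).
$$
Thus $s=t=Q(x_0)>0$. If $\sigma$ and $\tau$ are randomized, the two theorems force almost all strategies drawn to satisfy these equalities as well. It therefore suffices to consider nonrandomized $\sigma$ and $\tau$ with $s=t=Q(x_0)$.

If the list of $\tau$ had an entry $b\geq2$, splitting it would make \eqref{prod} smaller than $Q(x_0)$, contrary to Theorem \ref{t2}. So $\tau$ answers bold play by timid bets.

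Suppose that $\sigma$, facing timid play, first departs from bold play at a fortune $x$, by betting $a<x$. This happens with positive probability, at the first visit to $x$. After losing this bet, player I can reach $x+1$ only by passing from $x-a$ to $x-a+1$ and later from $x$ to $x+1$. By \eqref{step} and \eqref{A}, his chance of reaching $x+1$ when he places the bet is at most
$$
\f(a)+[1-\f(a)]\f(x-a)\f(x)<\f(a)+[1-\f(a)]\f(x-a)\leq\f(x).
$$
Hence $p_{x+1}<\f(x)p_x$ and $s<Q(x_0)$, a contradiction. So neither player is ever the first to depart from bold-timid play.
\end{proof}

\section{Inequalities}

We now compare the hypotheses. Besides \eqref{P0}, Theorem 2 of \cite{F} requires $\f$ to be nondecreasing and to satisfy
\begin{equation}\label{FA}
\f(y)-\f(x)\leq\f(x-y)[\f(y)-1],\qquad 0\leq y\leq x\leq M.
\end{equation}
Putting $y=a$ and rearranging gives \eqref{A}. We did not use monotonicity, which in any case follows from \eqref{FA}, since the right-hand side is nonpositive.

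Besides \eqref{P0}, Theorem 3 of \cite{F} requires
\begin{equation}\label{FB}
P(x,a)P(x+a,b)\leq P(x,a+b)
\end{equation}
for $0\leq x\leq M$, $0\leq a\leq M-x$ and $0\leq b\leq M-a$. Taking $a=1$ and writing $b-1$ in place of $b$ gives \eqref{B}. Corollary 1 of \cite{F} assumes both sets of conditions. All three results are therefore proved above in full, including the cases in which $P$ takes the values $0$ or $1$ at positive bets.

\section{Examples and final remarks}

Corollary 2 of \cite{F} asserts that the bold-timid equilibrium is unique if, in addition to \eqref{P0}, \eqref{FA} and \eqref{FB}, the map $\f$ is strictly increasing and $P(1,b)>0$ for $b\geq1$. These conditions allow equality in \eqref{FB}, and then player II is indifferent between all his replies to bold play.

\begin{ex}\label{e1}
For nonnegative integers $a$ and $b$ put
$$
P(a,b)=\prod_{i=a}^{a+b-1}\bigl(1-2^{-i}\bigr),
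$$
the empty product being $1$. Then \eqref{P0} holds, $\f(x)=1-2^{-x}$ is strictly increasing, $P(1,b)>0$, and both \eqref{FA} and \eqref{FB} hold with equality. Take $M=3$ and let \emph{both} players be bold.

If $x_0=1$, then player I must bet $1$ and the game ends after one stage, so he cannot gain by deviating. He wins with probability $P(1,2)=3/8=Q(1)$, so by Theorem \ref{t2} player II cannot gain either.

If $x_0=2$, then player II must bet $1$ and the game again ends after one stage. Player I wins with probability $3/4$, whereas betting $1$ would give him $\frac12+\frac12\cdot\frac38=\frac{11}{16}$.

Thus bold-bold is a Nash equilibrium for both initial fortunes. For $x_0=1$ it differs from bold-timid at the very first stage.
\end{ex}

The hypotheses of Corollary \ref{c2} can be met with the same function $\f$.

\begin{ex}
Let $M\geq2$ be arbitrary, and put $P(a,b)=1-2^{-a}$ for $b\geq1$ and $P(a,0)=1$. Then \eqref{A} holds with equality, and \eqref{B} holds strictly because $\f(x)\f(x+1)<\f(x)$ for $x\geq1$. So every equilibrium of this game produces bold-timid play almost surely.
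\end{ex}

Finally, the proof of Theorem \ref{t1} gives $p_z\leq\f(x_0)\cdots\f(z-1)$ for every $z$ with $x_0<z\leq M$, and bold play attains all these bounds. Under \eqref{A}, bold play against a timid opponent therefore maximizes the probability of reaching each higher fortune simultaneously.

\end{document}
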